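\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\LD}{L_{\mathcal{D}}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Rates for Differentially Private Stochastic Optimization over Polytopes with Heavy-tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Differentially Private Stochastic Convex Optimization (DP-SCO) over a polytope with $N$ vertices, for a smooth population risk and heavy-tailed gradients. With $n$ samples and a second moment bound on each gradient coordinate, Hu, Ni, Xiao and Wang obtained an excess population risk of $\tilde O((n\epsilon)^{-1/3})$ under $\epsilon$-DP, and asked whether $(\epsilon,\delta)$-DP allows a better rate for general losses. In the first part of the paper we show that it does. Under their assumption, a one-pass algorithm has error $O\big((\frac{\log N\sqrt{\log(1/\delta)}}{n\epsilon})^{2/5}\big)$ with probability $1-1/N$. More generally, under a moment bound of any order $q\in(1,\infty]$, its privacy cost has exponent $\frac{2q-2}{3q-1}$ for $(\epsilon,\delta)$-DP and $\frac{q-1}{2q-1}$ for $\epsilon$-DP. In the second part we prove a lower bound on the high dimensional $\ell_1$-norm ball. It matches the upper bound up to a universal constant, simultaneously in the sample size, dimension, privacy parameters, failure probability, smoothness and moment bound. We also determine the optimal rate of private LASSO under fourth moments.
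\end{abstract}

\section{Introduction}

Sensitive datasets in medicine and finance often have more features than records, and they often contain very large entries. Both properties make learning with Differential Privacy (DP) \cite{dmns} harder. Noise added to every coordinate of a gradient costs a power of the dimension $d$, and an unbounded gradient has unbounded sensitivity.

For Differentially Private Stochastic Convex Optimization (DP-SCO), each difficulty is well understood by itself. If every individual loss is Lipschitz and smooth and the constraint set is a polytope, the error depends only logarithmically on the number $N$ of vertices \cite{ttz,afkt}. For heavy-tailed gradients in Euclidean space, nearly optimal rates are known, and they are polynomial in $d$ \cite{alt,lowy}.

Hu, Ni, Xiao and Wang \cite{hnxw} treated the two difficulties together. They assume that the population risk is $\alpha$-smooth and that each gradient coordinate has second moment at most $\tau$. On a polytope of constant $\ell_1$-diameter, their main result \cite[Theorem 2]{hnxw} is an $\epsilon$-DP algorithm whose excess population risk is, with probability $1-\zeta$,
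\begin{equation}\label{eq:old}
O\Big(\Big(\frac{\alpha\tau\log(nNd/\zeta)}{n\epsilon}\Big)^{1/3}\Big).
\end{equation}
They reach the exponent $2/5$ under $(\epsilon,\delta)$-DP only for LASSO. They leave open both an improvement for general losses and lower bounds for the polytope problem. We settle both questions. Our contributions are as follows (see also Table \ref{tab}).
\begin{enumerate}
\item We give a one-pass algorithm for gradients with bounded moments of any order $q\in(1,\infty]$ (Theorems \ref{thm:priv} and \ref{thm:main}). In the setting of \eqref{eq:old}, it is $(\epsilon,\delta)$-DP and has error
\begin{equation}\label{eq:new}
O\Bigg(\min\Big\{\Big(\frac{\alpha\tau\log N}{n\epsilon}\Big)^{\frac13},\ \alpha^{\frac15}\Big(\frac{\tau\log N\sqrt{\log(1/\delta)}}{n\epsilon}\Big)^{\frac25}\Big\}+\sqrt{\frac{\tau\log(N/\zeta)}{n\epsilon}}\Bigg).
\end{equation}
The case $\delta=0$ is included. The algorithm also improves the bounds of \cite{hnxw} for LASSO and for non-convex losses (Corollary \ref{cor:lasso} and Theorem \ref{thm:noncvx}).
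\item We show that on the high dimensional $\ell_1$-norm ball our bound is optimal up to a universal constant, for every $q$ (Theorem \ref{thm:lower}). Thus the exponent $1/3$ in \eqref{eq:old} cannot be improved under $\epsilon$-DP, and $2/5$ cannot be improved under $(\epsilon,\delta)$-DP. This remains true for LASSO (Theorem \ref{thm:lassolower}).
\end{enumerate}
The proofs are in the Appendix.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Previous upper bound & This paper (upper and lower bound)\\
\midrule
$q=2$, $\epsilon$-DP & $\big(\frac{\log (nd)}{n\epsilon}\big)^{1/3}$ \cite{hnxw} & $A^{1/3}$\\[3pt]
$q=2$, $(\epsilon,\delta)$-DP & $\big(\frac{\log (nd)}{n\epsilon}\big)^{1/3}$ \cite{hnxw} & $\min\{A^{1/3},A_\delta^{2/5}\}$\\[3pt]
$q=\infty$, $(\epsilon,\delta)$-DP & $\tilde O\big(n^{-1/2}+(n\epsilon)^{-2/3}\big)$ \cite{afkt} & $\sqrt{\frac{\log d}{n}}+\min\{A^{1/2},A_\delta^{2/3}\}$\\[3pt]
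general $q$, $(\epsilon,\delta)$-DP & -- & $\sqrt{\frac{\log d}{n}}+\min\big\{A^{\frac{q-1}{2q-1}},A_\delta^{\frac{2q-2}{3q-1}}\big\}$\\
\bottomrule
\end{tabular}
\caption{Excess population risk on the unit $\ell_1$-norm ball for constant smoothness, moment bound and failure probability. Here $A=\frac{\log d}{n\epsilon}\le1$ and $A_\delta=A\sqrt{\log(1/\delta)}$. The lower bounds need $d\ge Cn$ and $\delta\le n^{-1.1}$. The bound of \cite{afkt} needs every individual loss to be smooth.}
\label{tab}
\end{table}

\section{Related Work}

Private optimization over polytopes starts with the private Frank-Wolfe method of \cite{ttz}, which has excess empirical risk $\tilde O((n\epsilon)^{-2/3})$ and is nearly optimal for LASSO. For the population risk, \cite{bgn,afkt} add variance reduction, and \cite{afkt} obtains the optimal rate up to logarithmic factors. Variance reduction uses the smoothness of each individual loss, which is not assumed in \cite{hnxw} or here. The algorithm closest to ours is due to Gonz\'alez, Guzm\'an and Paquette \cite{ggp}. It combines entropic mirror descent, private sampling of vertices \cite{hru} and the anytime online-to-batch conversion of \cite{cutkosky}. For Lipschitz and smooth losses its privacy cost is $\tilde O((n\epsilon)^{-2/5})$, whereas the optimal exponent in that setting is $2/3$. All of these results need bounded gradients.

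DP-SCO with heavy-tailed data was introduced in \cite{wxdx} and developed in \cite{klz,twcw,alt,zhao,lowy} for Euclidean geometry and in \cite{szw} for $\ell_p$ geometry with $p>1$. Without a sparsity constraint, these bounds grow polynomially with $d$. To our knowledge, the bounds of \cite{hnxw} have remained the best ones with logarithmic dependence on $d$ over polytopes.

Several of our tools are borrowed. Frank-Wolfe steps driven by averaged gradients appear in \cite{lan}, and the reduction of such methods to a weighted regret bound is in \cite{aw,cutkosky}. Our regret analysis adapts the exponential moment method for Gibbs estimators \cite{catoni}. Our privacy analysis is advanced composition \cite{dr} in its bounded range form \cite{durfee}. The lower bound combines the fingerprinting argument with a Beta prior of Steinke and Ullman \cite{su17}, their use of repeated records and group privacy to gain a factor $\sqrt{\log(1/\delta)}$ \cite{su16}, and the mixture with a point mass used for heavy-tailed means in \cite{bd}.

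\section{Preliminaries}

\paragraph{Notations:} Logarithms are natural. We write $[y]_K=\max\{-K,\min\{y,K\}\}$ and $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$, with the essential supremum for $q=\infty$. The constraint set $\W\subset\mathbb R^d$ is the convex hull of a set $V$ of $N\ge2$ points, and $\|\W\|_1$ is its $\ell_1$-diameter. Throughout, $\epsilon\in(0,1]$, $\delta\in[0,1/e]$, $\zeta\in(0,1)$, $q\in(1,\infty]$, $\log(1/0)=\infty$, and
\[
\theta=1-\frac1q,\qquad \Lambda=\log\frac{3N}{\zeta},\qquad \kappa(s)=\min\big\{s,\sqrt{s\log(1/\delta)}\big\}\quad(s>0).
\]
The function $\kappa$ is continuous and strictly increasing. It satisfies $\kappa(1)=1$, $\kappa(2s)\le2\kappa(s)$, and $\kappa(s)\ge\sqrt s$ for $s\ge1$. The constants in our $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ bounds are universal. In particular they do not depend on $q$.

\begin{definition}[Differential Privacy \cite{dmns}]
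An algorithm $\A$ is $(\epsilon,\delta)$-DP if $\Pr(\A(D)\in S)\le e^\epsilon\Pr(\A(D')\in S)+\delta$ for every event $S$ and all datasets $D,D'$ of size $n$ that differ in one record. If $\delta=0$ it is called $\epsilon$-DP.
\end{definition}

\begin{definition}[DP-SCO]
The input consists of a loss $\ell$ and $n$ independent samples from an unknown distribution $\mathcal D$. The population risk is $\LD(w)=\E_{z\sim\mathcal D}\,\ell(w,z)$, and $w^*$ denotes a minimizer of $\LD$ over $\W$. A DP algorithm must output a point $w\in\W$. Its error is the excess population risk $\Err(w)=\LD(w)-\LD(w^*)$.
\end{definition}

We use three standard facts.

\begin{lemma}[Group privacy]\label{lem:group}
If $\A$ is $(\epsilon,\delta)$-DP and $D,D'$ differ in at most $h$ records, then $\Pr(\A(D)\in S)\le e^{h\epsilon}\Pr(\A(D')\in S)+\delta_h$, where $\delta_h=\delta\frac{e^{h\epsilon}-1}{e^\epsilon-1}\le h\delta e^{h\epsilon}$.
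\end{lemma}

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{lem:hoef}
If $Y$ takes values in an interval of length $c$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2c^2/8}$ for all real $\lambda$. Hence a sum of at most $T$ martingale differences, each conditionally supported on an interval of length $c$, exceeds $c\sqrt{T\log(1/\delta)/2}$ with probability at most $\delta$.
\end{lemma}

\begin{lemma}[Fano and Bretagnolle--Huber inequalities, see \cite{tsybakov}]\label{lem:test}
For distributions $P_1,\dots,P_M,Q$ with $M\ge 2$ and disjoint events $E_1,\dots,E_M$,
\[
\max_jP_j(E_j^c)\ge1-\frac{\max_j\KL(P_j\|Q)+\log2}{\log M}.
\]
For distributions $P,Q$ and an event $E$, we have $\max\{P(E^c),Q(E)\}\ge\frac14e^{-\KL(P\|Q)}$.
\end{lemma}

\section{Heavy-tailed DP-SCO over Polytope Domain}

We state our assumption along the directions in which a Frank-Wolfe method can move.

\begin{assumption}\label{ass}
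The risk $\LD$ is differentiable with $\nabla\LD(w)=\E\nabla\ell(w,z)$. There are known $q\in(1,\infty]$ and $G,\Gamma>0$ such that for all $w\in\W$, $v\in V$ and $\eta\in[0,1]$:
\begin{enumerate}
\item $\LD(w+\eta(v-w))\le\LD(w)+\eta\ip{\nabla\LD(w)}{v-w}+\frac{\Gamma}{2}\eta^2$;
\item $\|\ip{\nabla\ell(w,z)}{v-w}\|_{L^q}\le G$.
\end{enumerate}
\end{assumption}

If $\LD$ is $\alpha$-smooth in the $\ell_2$-norm or the $\ell_1$-norm, the first condition holds with $\Gamma=\alpha\|\W\|_1^2$. If $\|\nabla_j\ell(w,z)\|_{L^q}\le\sigma$ for every coordinate $j$, Minkowski's inequality gives the second with $G=\sigma\|\W\|_1$. So Assumption 1 of \cite{hnxw} is a special case, with $q=2$ and $\sigma=\sqrt\tau$.

The method of \cite{hnxw} divides the data into $T$ batches and lets each batch decide a single step. This leads to a bound of the form $1/T+\sqrt{T/n}$ even without privacy, which is never below order $n^{-1/3}$. Our method also evaluates one gradient per sample, but it keeps that gradient for all later steps. It has three ingredients.

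\medskip\noindent\textbf{Clipped Scores.} In round $t$, each fresh sample $z$ gives each vertex $v$ the score $[\ip{\nabla\ell(w^{t-1},z)}{v-w^{t-1}}]_K$. The iterates are functions of the vertices already released. Given those vertices, a sample has no effect on the scores of other samples.

\medskip\noindent\textbf{Two Temperatures.} The next vertex is drawn by the exponential mechanism \cite{mt}, with weight $\beta$ on the fresh scores and weight $\gamma\le\beta$ on all earlier scores. A sample is fresh only once, so only $\gamma$ has to pay for composition. In the error, $\log N$ is divided by $\gamma$ while $\log(1/\zeta)$ is divided by $\beta$. This gives the optimal dependence on the failure probability.

\medskip\noindent\textbf{Poisson Batches.} The batch sizes are independent Poisson variables. Batches may be empty, so the analysis also covers $T>n$, which is needed when $\Gamma/G$ is large.

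\begin{algorithm}[h]
\caption{Heavy-tailed DP-FW with Accumulated Scores}\label{alg}
\begin{algorithmic}[1]
\State {\bfseries Input:} dataset $D$ of size $n$; $w^0\in\W$; parameters $T,K,\beta,\gamma$; weights $a_t\ge0$ with $\sum_{t=1}^Ta_t\le1$; step sizes $\eta_t\in[0,1]$.
\State Draw independent $m_t\sim\text{Poisson}(na_t/4)$ for $t=1,\dots,T$. If $\sum_tm_t>n$, stop and return $w^0$.\label{line:stop}
\State Take consecutive disjoint batches $D_1,\dots,D_T$ from $D$ with $|D_t|=m_t$. Set $U_0\equiv0$ on $V$.
\For{$t=1,\dots,T$}
\State For $v\in V$, let $u_t(v)=\sum_{z\in D_t}\big[\ip{\nabla\ell(w^{t-1},z)}{v-w^{t-1}}\big]_K$.
\State Draw $v_t\in V$ with probability proportional to $\exp(-\gamma U_{t-1}(v)-\beta u_t(v))$.
\State Let $U_t=U_{t-1}+u_t$ and $w^t=(1-\eta_t)w^{t-1}+\eta_tv_t$.
\EndFor
\State \Return $w^T$.
\end{algorithmic}
\end{algorithm}

Given the number of rounds $T$, we always set
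\begin{equation}\label{eq:par}
\begin{aligned}
\xi&=\frac{\kappa(T)\log N+\log(3/\zeta)}{n\epsilon}, & K&=G\xi^{-1/q},\\
\beta&=\min\Big\{\frac{\epsilon}{8K},\frac1G\sqrt{\frac\Lambda n}\Big\}, & \gamma&=\min\Big\{\beta,\frac{\epsilon}{8K\kappa(T)}\Big\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:priv}
With the parameters \eqref{eq:par}, Algorithm \ref{alg} is $(\epsilon,\delta)$-DP, whether or not Assumption \ref{ass} holds.
\end{theorem}

To state the error, define
\begin{align}
\Psi&=\min\Bigg\{(\Gamma^\theta G)^{\frac1{1+\theta}}\Big(\frac{\log N}{n\epsilon}\Big)^{\frac{\theta}{1+\theta}},\ (\Gamma^\theta G^2)^{\frac1{2+\theta}}\Big(\frac{\log N\sqrt{\log(1/\delta)}}{n\epsilon}\Big)^{\frac{2\theta}{2+\theta}}\Bigg\},\label{eq:psi}\\
\Rate&=\min\Big\{G,\ \Psi+G\Big(\frac{\Lambda}{n\epsilon}\Big)^\theta+G\sqrt{\frac\Lambda n}\Big\}.\label{eq:rate}
\end{align}

\begin{theorem}\label{thm:main}
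Let Assumption \ref{ass} hold and let $\LD$ be convex. Run Algorithm \ref{alg} with \eqref{eq:par}, $a_t=\frac{2t}{T(T+1)}$ and $\eta_t=\frac2{t+1}$. For every $T\ge1$, with probability at least $1-\zeta$,
\begin{equation}\label{eq:main}
\Err(w^T)\le\frac{2\Gamma}{T+1}+68\,G\xi^\theta+10\,G\sqrt{\frac\Lambda n}.
\end{equation}
For $T=\lceil\Gamma/\Psi\rceil$ this gives $\Err(w^T)=O(\Rate)$.
\end{theorem}

\begin{remark}
Taking $q=2$ gives \eqref{eq:new}. Compared with \eqref{eq:old}, the exponent rises from $1/3$ to $2/5$ when $\delta>0$. When $\delta=0$, the factor $\log(nNd/\zeta)$ in the leading term becomes $\log N$. For fixed $\epsilon,G,\Gamma$, the $(\epsilon,\delta)$-DP rate is $\tilde O(n^{-1/2})$ exactly when $q\ge3$. For $q=\infty$ we recover the rate of \cite{afkt} with only the population risk assumed smooth, and with no $\log n$ factors. The algorithm evaluates at most $n$ gradients. On the $\ell_1$-norm ball it uses $O((n+T)d)$ further operations, and $T=O(n^{2/3})$ when $\Gamma=O(G)$.
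\end{remark}

\begin{corollary}\label{cor:lasso}
Consider LASSO, where $\ell(w,(x,y))=(\ip xw-y)^2$ and $\W$ is the unit $\ell_1$-norm ball. Suppose that
\begin{equation}\label{eq:lassomom}
\|y\|_{L^{2q}}\le1\quad\text{and}\quad\|x_j\|_{L^{2q}}\le1\ \text{ for all }j.
\end{equation}
Then Theorem \ref{thm:main} applies with $G=\Gamma=8$ and $N=2d$. For $q=2$, $d\ge2$ and $\zeta\ge1/d$, the error is
\begin{equation}\label{eq:lasso}
O\Big(\min\Big\{1,\Big(\frac{\log d}{n\epsilon}\Big)^{1/3},\Big(\frac{\log d\sqrt{\log(1/\delta)}}{n\epsilon}\Big)^{2/5}\Big\}\Big).
\end{equation}
\end{corollary}

For $q=2$, condition \eqref{eq:lassomom} is the fourth moment assumption of \cite[Theorem 5]{hnxw} after rescaling. The bound there is $\lambda_{\max}^{1/5}(\E xx^T)\,(\sqrt{\log(1/\delta)}\log(dn/\zeta))^{4/5}(n\epsilon)^{-2/5}$. Corollary \ref{cor:lasso} halves the exponent of the logarithms and removes the largest eigenvalue, which can be as large as $d$.

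Convexity enters the proof only through the inequality
\begin{equation}\label{eq:quasar}
\chi\Err(w)\le\ip{\nabla\LD(w)}{w-w^*}\qquad\text{for all }w\in\W
\end{equation}
with $\chi=1$. A smaller $\chi$ allows some non-convex risks.

\begin{theorem}\label{thm:noncvx}
Let Assumption \ref{ass} and \eqref{eq:quasar} hold with some $\chi\in(0,1]$, and put $t_0=\lceil2/\chi\rceil-2$. Run Algorithm \ref{alg} with \eqref{eq:par}, with $a_t=\eta_t=0$ for $t\le t_0$, and with $a_t=\frac{2t}{T(T+1)}$ and $\eta_t=\frac{2}{\chi(t+1)}$ for $t>t_0$. Then with probability at least $1-\zeta$,
\[
\Err(w^T)\le\frac{4G}{\chi^3T^2}+\frac{2\Gamma}{\chi^2(T+1)}+\frac{G}{\chi}\Big(68\,\xi^\theta+10\sqrt{\frac\Lambda n}\Big).
\]
\end{theorem}

The bound $\tilde O((n\epsilon)^{-1/4})$ for robust regression in \cite[Theorem 3]{hnxw} is derived from smoothness, second moments and an inequality of the form \eqref{eq:quasar} with constant $\chi$. From the same three properties, Theorem \ref{thm:noncvx} gives the exponent $1/3$ under $\epsilon$-DP and $2/5$ under $(\epsilon,\delta)$-DP.

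\section{Lower Bounds in the High Dimensional Space}

In this section $\W$ is the unit $\ell_1$-norm ball and $N=2d$. The hard distributions contain a few sign vectors, each of which is sampled rarely. For $b=(b_1,\dots,b_r)$ with $b_i\in\{\pm1\}^d$, let $P_{b,p}$ be the distribution that returns $0$ with probability $1-p$ and each $b_i$ with probability $p/r$. Put $\bar b=\frac1r\sum_ib_i$ and
\[
Q_k=\{w\in\mathbb R^d:\ \|w\|_1\le1,\ \|w\|_2^2\le16/k\}.
\]
The next lemma says that a private algorithm cannot reliably find a spread-out vector that is correlated with $\bar b$, even when one exists. It adapts the selection lower bound of \cite{su17}.

\begin{lemma}\label{lem:hard}
Let $c_0=10^{-8}$ and $\delta\le n^{-1.1}$. Let $k\ge1$ be an integer with $d\ge4096k$, and let
\[
0<p\le c_0\min\Big\{1,\frac{\kappa(k)\log(d/k)}{n\epsilon}\Big\}.
\]
For every $(\epsilon,\delta)$-DP algorithm $\A:(\{\pm1\}^d\cup\{0\})^n\to Q_k$ there is $b$ such that at least $k$ coordinates of $\bar b$ are at least $1/2$, and
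\[
\Pr_{D\sim P_{b,p}^n}\big(\ip{\A(D)}{\bar b}<1/8\big)>1/20.
\]
\end{lemma}

The moment bound lets us scale the nonzero records by about $Gp^{-1/q}$, which creates a linear term of size $Gp^\theta$ in the risk. A smooth penalty forces accurate outputs to be spread out, provided $Gp^\theta=O(\Gamma/k)$. The best choice of $k$ solves the same balance as the best choice of $T$ in \eqref{eq:main}.

\begin{theorem}\label{thm:lower}
Let $q\in(1,\infty]$, $\sigma,\alpha>0$, $\zeta\le1/20$, $0\le\delta\le\min\{\zeta,n^{-1.1}\}$ and
\[
d\ge2^{15}\max\big\{1,\min\{n^3,n\alpha/\sigma\}\big\}.
\]
Define $\Rate$ by \eqref{eq:rate} with $G=2\sigma$ and $\Gamma=4\alpha$. There is a loss $\ell$, convex and $\alpha$-smooth in the $\ell_2$-norm for every $z$, with the following property. For every $(\epsilon,\delta)$-DP algorithm $\A$ with output in $\W$, there is a distribution $\mathcal D$ with $\|\nabla_j\ell(w,z)\|_{L^q}\le\sigma$ for all $j$ and $w$ such that
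\[
\Pr_{D\sim\mathcal D^n}\big(\Err(\A(D))\ge c\,\Rate\big)>\zeta,
\]
where $c>0$ is a universal constant.
\end{theorem}

These instances satisfy Assumption \ref{ass} with $G=2\sigma$ and $\Gamma=4\alpha$. So Theorems \ref{thm:main} and \ref{thm:lower} show that the optimal error at confidence $1-\zeta$ is $\Theta(\Rate)$ in this range. They also show that assuming each individual loss to be smooth does not help. When $\alpha=O(\sigma)$, the condition on the dimension is just $d\ge Cn$.

The main term persists for the squared loss.

\begin{theorem}\label{thm:lassolower}
Let $\delta\le n^{-1.1}$ and $d\ge2^{15}n$, and define $\Psi$ with $G=\Gamma=8$. For every $(\epsilon,\delta)$-DP algorithm for LASSO with output in $\W$, there is a distribution satisfying \eqref{eq:lassomom} on which its error is $\Omega(\min\{1,\Psi\})$ with probability greater than $1/20$. In particular, \eqref{eq:lasso} is optimal for $1/d\le\zeta\le1/20$.
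\end{theorem}

\section{Conclusion}

We gave a one-pass algorithm for smooth DP-SCO over polytopes under moment bounds of any order, and showed that it is optimal up to a universal constant on the high dimensional $\ell_1$-norm ball. With second moments, the optimal exponents are $1/3$ for $\epsilon$-DP and $2/5$ for $(\epsilon,\delta)$-DP.

Some questions remain. First, our lower bounds concern algorithms with output in $\W$ and need a large dimension, so they do not describe the transition to the low dimensional rates. Second, the algorithm needs $q$, $G$ and $\Gamma$, and we do not know the cost of adapting to them. Third, our hard LASSO instances do not follow a linear model with independent noise, and such a model may allow a faster rate.

\appendix
\section{Omitted Proofs}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[\bf Proof of Theorem \ref{thm:priv}]
The batch sizes do not depend on the data, so we may fix them. Let $D,D'$ differ in one record. If the algorithm stops in line \ref{line:stop} or does not use that record, the two output distributions agree. Otherwise the record lies in one batch $D_{t'}$, and we show that $(v_1,\dots,v_T)$ is private.

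Fix $v_1,\dots,v_{t-1}$. They determine $w^0,\dots,w^{t-1}$. So for $s\le t$ the score $u_s$ is the same under $D$ and $D'$, except that $u_{t'}(v)$ may change by at most $2K$ for each $v$. Let $p_t,p_t'$ be the two conditional laws of $v_t$, and let $I_t(v)=\log(p_t(v)/p'_t(v))$. Then $I_t=0$ for $t<t'$. The values of $I_{t'}$ lie in an interval of length $4K\beta\le\epsilon/2$. For $t>t'$, the values of $I_t$ lie in an interval of length $\epsilon_0:=4K\gamma\le\epsilon/(2\kappa(T))$. Each of these intervals contains $0$, because $p_t$ and $p'_t$ both sum to one.

The log-likelihood ratio of the sequence is $\sum_tI_t(v_t)$. If $\kappa(T)=T$, it is at most $\epsilon/2+T\epsilon_0\le\epsilon$, and we are done. Otherwise $\kappa(T)=\sqrt{T\log(1/\delta)}$. Since $\E_{v\sim p_t}e^{-I_t(v)}=1$, Lemma \ref{lem:hoef} gives $\E_{v\sim p_t}I_t(v)\le\epsilon_0^2/8$ for $t>t'$. By the same lemma, with probability at least $1-\delta$ under $D$,
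\[
\sum_{t>t'}I_t(v_t)\le\frac{T\epsilon_0^2}{8}+\epsilon_0\sqrt{\frac{T\log(1/\delta)}{2}}\le\frac{\epsilon^2}{32}+\frac{\epsilon}{2\sqrt2}\le\frac\epsilon2.
\]
Thus the likelihood ratio exceeds $e^\epsilon$ with probability at most $\delta$, which implies $(\epsilon,\delta)$-DP.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
We first analyze the \emph{unstopped run}, which takes its batches from an infinite i.i.d.\ sequence extending $D$ and never stops in line \ref{line:stop}. Let $\F_t$ be generated by $(m_s,D_s,v_s)_{s\le t}$, and put $\nu=n/4$. Given $\F_{t-1}$, the batch $D_t$ consists of a Poisson$(\nu a_t)$ number of independent samples from $\mathcal D$. Define the $\F_{t-1}$-measurable affine function
\[
g_t(v)=\ip{\nabla\LD(w^{t-1})}{v-w^{t-1}}.
\]
The core of the proof is a regret bound that uses neither convexity nor smoothness.

\begin{lemma}\label{lem:regret}
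Under Assumption \ref{ass} and \eqref{eq:par}, for any weights and step sizes allowed in Algorithm \ref{alg}, the unstopped run satisfies, with probability at least $1-2\zeta/3$,
\[
\sum_{t=1}^Ta_t\big(g_t(v_t)-g_t(w^*)\big)\le68\,G\xi^\theta+10\,G\sqrt{\Lambda/n}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:regret}]
Put $\omega_0=G\xi^\theta=K\xi$ and $\omega=2\omega_0+\beta G^2$.

\emph{Step 1: one batch.} Condition on $\F_{t-1}$ and fix $v\in V$. Let $Y=\ip{\nabla\ell(w^{t-1},z)}{v-w^{t-1}}$ for $z\sim\mathcal D$, and let $X=[Y]_K$. Then $\E Y=g_t(v)$. For $q<\infty$,
\[
|\E X-\E Y|\le\E\big[|Y|\mathbf 1\{|Y|>K\}\big]\le G^qK^{1-q}=\omega_0.
\]
For $q=\infty$ we have $K=G$ and $X=Y$ almost surely. Moreover, $\E X^2\le G^2$ if $q\ge2$, and $\E X^2\le G^qK^{2-q}=\omega_0K$ if $q<2$. Since $\beta K\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[
\E e^{\pm\beta X}-1\le\pm\beta g_t(v)+\beta\omega_0+\beta^2(G^2+\omega_0K)\le\beta(\pm g_t(v)+\omega).
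\]
The batch size is Poisson, so
\begin{equation}\label{eq:mgf}
\E\big[e^{\pm\beta u_t(v)}\mid\F_{t-1}\big]=\exp\big(\nu a_t(\E e^{\pm\beta X}-1)\big)\le\exp\big(\beta\nu a_t(\pm g_t(v)+\omega)\big).
\end{equation}

\emph{Step 2: the selected vertices.} Define
\[
Z_t=\sum_{v\in V}e^{-\gamma U_t(v)},\qquad\pi_t(v)=\frac{e^{-\gamma U_t(v)}}{Z_t},\qquad\Phi_t=\sum_{v\in V}\pi_{t-1}(v)e^{-\beta u_t(v)}.
\]
Given $\F_{t-1}$ and $D_t$, the vertex $v_t$ equals $v$ with probability $\pi_{t-1}(v)e^{-\beta u_t(v)}/\Phi_t$. Since $\beta/\gamma\ge1$, Jensen's inequality gives
\[
\Big(\frac{Z_t}{Z_{t-1}}\Big)^{\beta/\gamma}=\Big(\sum_v\pi_{t-1}(v)e^{-\gamma u_t(v)}\Big)^{\beta/\gamma}\le\Phi_t.
\]
Consider the positive process
\[
M_t=\Big(\frac{Z_t}{N}\Big)^{\beta/\gamma}\exp\Big(\beta\nu\sum_{s\le t}a_s\big(g_s(v_s)-\omega\big)\Big),\qquad M_0=1.
\]
When we average over $v_t$, the normalizer $\Phi_t$ cancels:
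\[
\E\Big[\frac{M_t}{M_{t-1}}\,\Big|\,\F_{t-1},D_t\Big]\le\sum_v\pi_{t-1}(v)\,e^{-\beta u_t(v)}\,e^{\beta\nu a_t(g_t(v)-\omega)}.
\]
Both $\pi_{t-1}$ and $g_t$ are $\F_{t-1}$-measurable. By \eqref{eq:mgf} with the minus sign, the right side has conditional mean at most $1$ given $\F_{t-1}$. Hence $\E M_T\le1$, and $M_T\le3/\zeta$ with probability at least $1-\zeta/3$. Since $Z_T\ge\exp(-\gamma\min_vU_T(v))$, on this event
\begin{equation}\label{eq:alg}
\nu\sum_ta_tg_t(v_t)\le\min_vU_T(v)+\frac{\log N}{\gamma}+\frac{\log(3/\zeta)}{\beta}+\nu\omega.
\end{equation}

\emph{Step 3: the comparator.} Write $w^*=\sum_v\pi^*(v)v$ for a fixed probability vector $\pi^*$, and let $u_t^*=\sum_v\pi^*(v)u_t(v)$. By H\"older's inequality, \eqref{eq:mgf} and the fact that $g_t$ is affine,
\[
\E\big[e^{\beta u_t^*}\mid\F_{t-1}\big]\le\prod_v\E\big[e^{\beta u_t(v)}\mid\F_{t-1}\big]^{\pi^*(v)}\le e^{\beta\nu a_t(g_t(w^*)+\omega)}.
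\]
So $\exp\big(\beta\sum_t[u_t^*-\nu a_t(g_t(w^*)+\omega)]\big)$ has mean at most $1$. With probability at least $1-\zeta/3$,
\begin{equation}\label{eq:comp}
\min_vU_T(v)\le\sum_tu^*_t\le\nu\sum_ta_tg_t(w^*)+\frac{\log(3/\zeta)}{\beta}+\nu\omega.
\end{equation}

\emph{Step 4: the parameters.} Combining \eqref{eq:alg} and \eqref{eq:comp},
\[
\sum_ta_t\big(g_t(v_t)-g_t(w^*)\big)\le2\omega+\frac{4\log N}{\gamma n}+\frac{8\log(3/\zeta)}{\beta n}.
\]
By \eqref{eq:par}, we have $2\omega\le4\omega_0+2G\sqrt{\Lambda/n}$ and
\[
\frac1\beta\le\frac{8K}{\epsilon}+G\sqrt{\frac n\Lambda},\qquad\frac1\gamma\le\frac{8K\kappa(T)}{\epsilon}+G\sqrt{\frac n\Lambda}.
\]
So the last two terms of the regret bound sum to at most $64K\xi+8G\sqrt{\Lambda/n}$. The lemma follows from $K\xi=\omega_0=G\xi^\theta$.
\end{proof}

We now convert regret into excess risk. For later use we assume only \eqref{eq:quasar}, which convexity gives with $\chi=1$. Since $w^*$ is a convex combination of vertices, \eqref{eq:quasar} and Assumption \ref{ass} imply
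\begin{equation}\label{eq:triv}
\Err(w)\le G/\chi\qquad\text{for all }w\in\W.
\end{equation}
Let $\Delta_t=\Err(w^t)$ in the unstopped run. By \eqref{eq:quasar}, $g_t(w^*)\le-\chi\Delta_{t-1}$. Hence
\[
\Delta_t\le\Delta_{t-1}+\eta_tg_t(v_t)+\frac{\Gamma\eta_t^2}{2}\le(1-\chi\eta_t)\Delta_{t-1}+\eta_t\big(g_t(v_t)-g_t(w^*)\big)+\frac{\Gamma\eta_t^2}{2}.
\]
If $\eta_t=\frac{2}{\chi(t+1)}\le1$, multiplying by $t(t+1)$ gives
\begin{equation}\label{eq:rec}
t(t+1)\Delta_t\le(t-1)t\,\Delta_{t-1}+\frac{2t}{\chi}\big(g_t(v_t)-g_t(w^*)\big)+\frac{2\Gamma}{\chi^2}.
\end{equation}
Take $\chi=1$, sum over $t$ and divide by $T(T+1)$. By Lemma \ref{lem:regret}, the unstopped run satisfies \eqref{eq:main} with probability at least $1-2\zeta/3$.

If $\Lambda>n/2$, then \eqref{eq:main} follows from \eqref{eq:triv} for any output. Otherwise, the actual run differs from the unstopped run with probability at most
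\[
\Pr\Big(\sum_tm_t>n\Big)\le e^{-n}\,\E e^{\sum_tm_t}\le e^{(e-1)n/4-n}\le e^{-n/2}\le\zeta/3.
\]
This proves \eqref{eq:main}.

It remains to choose $T$. Define
\begin{equation}\label{eq:f}
f(s)=G\Big(\frac{\kappa(s)\log N}{n\epsilon}\Big)^\theta,\qquad s>0.
\end{equation}
This function increases continuously from $0$ to $\infty$ and satisfies $f(2s)\le2f(s)$. Let $s_*$ be the solution of $f(s)=\Gamma/s$. If $\kappa(s)$ is replaced by $s$ or by $\sqrt{s\log(1/\delta)}$, the value of $\Gamma/s$ at the solution is the first or the second expression in \eqref{eq:psi}, respectively. Since $\kappa$ is the minimum of these two functions,
\begin{equation}\label{eq:bal}
f(s_*)=\Gamma/s_*=\Psi.
\end{equation}
Thus $T=\lceil s_*\rceil\le\max\{1,2s_*\}$ satisfies $\Gamma/T\le\Psi$ and $f(T)\le f(1)+2\Psi$. Since $\theta\le1$,
\[
G\xi^\theta\le f(T)+G\Big(\frac{\log(3/\zeta)}{n\epsilon}\Big)^\theta\le2\Psi+2G\Big(\frac{\Lambda}{n\epsilon}\Big)^\theta.
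\]
Together with \eqref{eq:main} and \eqref{eq:triv}, this gives $\Err(w^T)=O(\Rate)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:lasso}]
For $v,w\in\W$, Minkowski's inequality gives $\|\ip xw-y\|_{L^{2q}}\le2$ and $\|\ip x{v-w}\|_{L^{2q}}\le2$. We have $\ip{\nabla\ell}{v-w}=2(\ip xw-y)\ip x{v-w}$, so the Cauchy--Schwarz inequality gives $G=8$. The second order term of $\LD(w+\eta(v-w))$ is $\eta^2\E\ip x{v-w}^2\le4\eta^2$, which gives $\Gamma=8$.

Let $q=2$ and $\zeta\ge1/d$, so that $\Lambda=O(\log d)$. If $\log N\ge n\epsilon$, then $\Psi\ge8\ge\Rate$. Otherwise $\Psi\ge8(\frac{\log N}{n\epsilon})^{2/5}$, which dominates the other two summands in \eqref{eq:rate} up to a constant. In both cases $\Rate=O(\min\{1,\Psi\})$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:noncvx}]
We have $t_0+1<2/\chi$, and $\eta_t\le1$ for $t>t_0$. If $T\le t_0$ or $\Lambda>n/2$, the claim follows from \eqref{eq:triv}. Otherwise, sum \eqref{eq:rec} over $t_0<t\le T$ and divide by $T(T+1)$. By \eqref{eq:triv}, the initial term satisfies $t_0(t_0+1)\Delta_{t_0}\le4G/\chi^3$. Lemma \ref{lem:regret} bounds the regret term, and the algorithm stops early with probability at most $\zeta/3$ as before.
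\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[\bf Proof of Lemma \ref{lem:hard}]
Set
\[
u=\min\{k,\log(1/\delta)\},\qquad B=\Big\lfloor\frac{\log(d/k)}{\log4096}\Big\rfloor,\qquad r=\big\lceil B\sqrt{k/u}\big\rceil,\qquad\bar H=\frac{np}{r}.
\]
Then $\kappa(k)=\sqrt{ku}$, $B\ge1$, $64^B\le\sqrt{d/k}$ and $\log(d/k)\le17B$. Consequently,
\begin{equation}\label{eq:rH}
B\le r\le2B\sqrt{k/u},\qquad\epsilon\bar H\le17c_0u.
\end{equation}
Draw $\mu\in[-1,1]^d$ with independent coordinates such that $\frac{1+\mu_j}{2}\sim\text{Beta}(B,B)$. Given $\mu$, draw $b_1,\dots,b_r\in\{\pm1\}^d$ with all entries independent and $\E[b_i\mid\mu]=\mu$. Independently, draw i.i.d.\ labels $J_1,\dots,J_n$, each equal to $0$ with probability $1-p$ and to each $i\in\{1,\dots,r\}$ with probability $p/r$. With $b_0=0$, let $D=(b_{J_1},\dots,b_{J_n})$ and $w=\A(D)$. Given $b$, the dataset has law $P_{b,p}^n$.

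\emph{Step 1: many coordinates are large.} A Beta$(B,B)$ variable is distributed as the median of $2B-1$ independent uniform variables on $[0,1]$. So $\frac{1+\mu_j}2\ge\frac78$ with probability at least $8^{-(2B-1)}$. Given this event, Markov's inequality shows that with probability at least $1/2$, at most a quarter of $b_{1,j},\dots,b_{r,j}$ equal $-1$. Therefore
\[
\Pr(\bar b_j\ge1/2)\ge4\cdot64^{-B}\ge4\sqrt{k/d}.
\]
The number of such coordinates is binomial with mean $m\ge4\sqrt{kd}\ge256k$. By Chebyshev's inequality, it is smaller than $k$ with probability at most $m/(m-k)^2<0.004$.

\emph{Step 2: the fingerprinting identity.} By conjugacy of the Beta prior, $\E[\mu\mid b]=\frac{r}{r+2B}\bar b$. Given $b$, the output $w$ is independent of $\mu$. So with $S_i=\ip w{b_i-\mu}$,
\begin{equation}\label{eq:fp}
\E\ip w{\bar b}=\frac{r+2B}{2B}\,\E\ip w{\bar b-\mu}=\frac{r+2B}{2B}\cdot\frac1r\sum_{i=1}^r\E S_i.
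\end{equation}

\emph{Step 3: privacy bounds each $\E S_i$.} Fix $i$ and condition on the labels. Let $H$ be the number of labels equal to $i$. Let $w'$ be the output of $\A$ after those $H$ records are replaced by $0$, and let $S'=\ip{w'}{b_i-\mu}$. Both $S_i$ and $S'$ lie in $[-2,2]$. Given $\mu$, the vector $w'\in Q_k$ is independent of $b_i$. Applying Lemma \ref{lem:hoef} to each coordinate of $b_i$ gives $\E e^{\lambda S'}\le e^{8\lambda^2/k}$.

Let $S''\in[-2,2]$ be a random variable with $\Pr(S''>y)=\min\{1,e^{\epsilon H}\Pr(S'>y)\}$ for all real $y$. Apply Lemma \ref{lem:group} for fixed $(\mu,b)$ and then average over $(\mu,b)$. This gives $\Pr(S_i>y)\le\Pr(S''>y)+\delta_H$. Integrating over $y\in[-2,2]$ yields $\E S_i\le\E S''+4\delta_H$. For $\lambda>0$,
\[
e^{\lambda\E S''}\le\E e^{\lambda S''}=\int_{\mathbb R}\lambda e^{\lambda y}\Pr(S''>y)\,dy\le e^{\epsilon H}\,\E e^{\lambda S'}\le e^{\epsilon H+8\lambda^2/k}.
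\]
Optimizing over $\lambda$ gives $\E S''\le4\sqrt{2\epsilon H/k}$.

Now remove the conditioning. The count $H$ is binomial with mean $\bar H$, so $\E e^{\epsilon H}\le\exp(\bar H(e^\epsilon-1))$. Using $e^y-1\le ye^y$ and $e^\epsilon-1\le2\epsilon$, we get $\E\delta_H\le\bar H\delta e^{2\epsilon\bar H}$. By concavity of the square root,
\begin{equation}\label{eq:Si}
\E S_i\le4\sqrt{2\epsilon\bar H/k}+4\bar H\delta e^{2\epsilon\bar H}.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:rH}, $\frac{r+2B}{2B}\le\frac{3r}{2B}\le3\sqrt{k/u}$. Substituting \eqref{eq:Si} into \eqref{eq:fp},
\[
\E\ip w{\bar b}\le12\sqrt{34c_0}+6np\,\delta e^{34c_0u}.
\]
The last term vanishes if $\delta=0$. Otherwise $\delta e^{34c_0u}\le\delta^{1-34c_0}\le\delta^{10/11}\le1/n$, so it is at most $6c_0$. Hence $\E\ip w{\bar b}\le1/80$. Since $1+\ip w{\bar b}\ge0$, Markov's inequality gives
\[
\Pr\big(\ip w{\bar b}\ge1/8\big)\le\frac{81/80}{9/8}=0.9.
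\]
With probability at least $0.1-0.004>1/20$, the vector $\bar b$ has $k$ coordinates that are at least $1/2$ and also $\ip w{\bar b}<1/8$. By averaging, some fixed $b$ has both properties in the lemma.
\end{proof}

The next lemma chooses $k$ and $p$. Recall the function $f$ from \eqref{eq:f}.

\begin{lemma}\label{lem:choice}
Let $G,\Gamma>0$, $N=2d$ and $d\ge2^{14}\max\{1,\min\{n^3,n\Gamma/G\}\}$. There are $k$ and $p$ that satisfy the conditions on $k$ and $p$ in Lemma \ref{lem:hard}, together with
\[
Gp^\theta\ge\frac{c_0}{6}\min\{G,\Psi+f(1)\}\qquad\text{and}\qquad(k-1)\,Gp^\theta\le2\Gamma.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:choice}]
Let $s$ solve $f(s)=\min\{G,\Psi\}$. By \eqref{eq:bal}, $s\le s_*$, so $f(s)\le\Gamma/s$. Put
\[
k=\lceil s\rceil,\qquad p=\frac{c_0}{3}\min\Big\{1,\frac{\kappa(k)\log N}{n\epsilon}\Big\}.
\]
Then $\frac{c_0}3\min\{G,f(k)\}\le Gp^\theta\le f(k)$. The first claimed inequality follows from $f(k)\ge\max\{f(1),f(s)\}$. The second is trivial for $k=1$. For $k\ge2$ we have $k-1<s$ and $k\le2s$, so $(k-1)f(k)\le2sf(s)\le2\Gamma$.

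Next we show that $d\ge4096k^{3/2}$. This is clear for $k=1$. For $k\ge2$ we have $s>1$. Since $f(s)\le G$ and $\theta\le1$,
\[
\frac{\sqrt s}{n}\le\frac{\kappa(s)\log N}{n\epsilon}\le\frac{f(s)}{G}\le\min\Big\{1,\frac{\Gamma}{Gs}\Big\}.
\]
So $s^{3/2}\le\min\{n^3,n\Gamma/G\}$, and $4096k^{3/2}\le2^{14}s^{3/2}\le d$.

It follows that $d\ge4096k$ and $d/k\ge256d^{1/3}\ge N^{1/3}$. Thus $\log(d/k)\ge\frac13\log N$, and $p$ is in the required range.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Since $\Lambda\le\log N+2\log(1/\zeta)$, the rate $\Rate$ is at most a universal constant times the largest of
\begin{align*}
R_1&=\min\{G,\Psi+f(1)\}, & R_2&=\sigma\min\Big\{1,\frac{\log(1/\zeta)}{n\epsilon}\Big\}^\theta,\\
R_3&=\sigma\min\Big\{1,\frac{\log d}{n}\Big\}^{1/2}, & R_4&=\sigma\min\Big\{1,\frac{\log(1/\zeta)}{n}\Big\}^{1/2}.
\end{align*}
For each $i$ we give a loss on which every private algorithm has error $\Omega(R_i)$ with probability greater than $\zeta$, for some admissible distribution. The loss for the largest $R_i$ proves the theorem.

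\emph{The term $R_1$.} Take $k,p$ from Lemma \ref{lem:choice} and let $\rho=\sigma p^\theta/2=Gp^\theta/4$. For $z\in\{\pm1\}^d\cup\{0\}$ define
\[
\ell(w,z)=\rho\sum_{j=1}^dh(w_j)-\frac\rho p\ip zw,\qquad h(y)=\int_0^{|y|}\min\Big\{1,\frac{(k-1)s}{2}\Big\}\,ds.
\]
This loss is convex, and its smoothness constant is $\rho(k-1)/2\le\Gamma/4=\alpha$. Under any $P_{b,p}$,
\[
\|\nabla_j\ell(w,z)\|_{L^q}\le\rho+\rho p^{-\theta}\le\sigma,\qquad\LD(w)=\rho\Big(\sum_jh(w_j)-\ip{\bar b}{w}\Big).
\]
For $w\in\W$, let $\tilde w_j=[w_j]_{2/(k-1)}$, with $\tilde w=w$ if $k=1$. Then $\|\tilde w\|_1\le1$ and $\|\tilde w\|_2^2\le\|\tilde w\|_\infty\le3/k$, so $\tilde w\in Q_k$. Beyond the clipping level $h$ grows with slope $1$ in $|y|$, and $|\bar b_j|\le1$. Hence $\LD(\tilde w)\le\LD(w)$.

Apply Lemma \ref{lem:hard} to the algorithm that runs $\A$ and then maps $w$ to $\tilde w$, and let $\mathcal D=P_{b,p}$ for the resulting $b$. Let $w^\circ$ put mass $1/k$ on each of $k$ coordinates with $\bar b_j\ge1/2$. Since $h(y)\le(k-1)y^2/4$, we have $\LD(w^\circ)\le\rho(\frac14-\frac12)=-\rho/4$. If $\Err(w)<\rho/8$, then
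\[
-\rho\ip{\bar b}{\tilde w}\le\LD(\tilde w)\le\LD(w)<-\rho/8,
\]
so $\ip{\bar b}{\tilde w}>1/8$. By Lemma \ref{lem:hard}, the error is at least $\rho/8=\Omega(R_1)$ with probability greater than $1/20\ge\zeta$.

\medskip
The other three terms follow from standard testing arguments with the linear loss $\ell(w,z)=-\ip zw$. If $\E z=\pm\rho e_j$ for a basis vector $e_j$ and $\rho>0$, then $\Err(w)=\rho(1\mp w_j)$.

\emph{The term $R_2$.} Let $p=\frac1{44}\min\{1,\frac{\log(1/\zeta)}{n\epsilon}\}$. Under $\mathcal D_\pm$, let $z=\pm\sigma p^{-1/q}e_1$ with probability $p$, and $z=0$ otherwise. Let $P_\pm$ be the laws of the output, and let $E=\{w_1>0\}$. The error is at least $\sigma p^\theta=\Omega(R_2)$ on $E^c$ under $\mathcal D_+$, and on $E$ under $\mathcal D_-$. So it suffices to show that $P_+(E^c)\le\zeta$ implies $P_-(E)>\zeta$.

Couple the datasets by $D_-=-D_+$. They differ in $H\sim\text{Binomial}(n,p)$ records, and $\Pr(H>4np)\le1/4$. For fixed datasets with $H\le4np$, Lemma \ref{lem:group} gives
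\[
\Pr(\A(D_-)\in E)\ge e^{-4np\epsilon}\Pr(\A(D_+)\in E)-4np\delta.
\]
We have $e^{-4np\epsilon}\ge\zeta^{1/11}$ and $n\delta\le\delta^{1/11}\le\zeta^{1/11}$. Averaging over the datasets and using $\zeta\le1/20$,
\[
P_-(E)\ge\zeta^{1/11}\Big(1-\zeta-\frac14-\frac1{11}\Big)\ge0.6\,\zeta^{1/11}>\zeta.
\]

\emph{The term $R_3$.} Let $\lambda=\frac12\min\{1,\frac{\log d}{n}\}^{1/2}$. Under $\mathcal D_j$, let $z\in\{\pm\sigma\}^d$ have independent coordinates and mean $\sigma\lambda e_j$. The divergence of $\mathcal D_j^n$ from the uniform distribution is at most $n\lambda^2\le\frac14\log d$. The events $\{w_j>1/2\}$ are disjoint in $\W$. By Lemma \ref{lem:test} and $d\ge2^{15}$, for some $j$ the error under $\mathcal D_j$ is at least $\sigma\lambda/2$ with probability at least $1-\frac14-\frac1{15}>\zeta$.

\emph{The term $R_4$.} Let $\lambda>0$ satisfy $\lambda^2=\frac18\min\{1,\frac{\log(1/\zeta)}{n}\}$. Under $\mathcal D_\pm$, let $z\in\{\sigma e_1,-\sigma e_1\}$ have mean $\pm\sigma\lambda e_1$. Then
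\[
\KL(\mathcal D_+^n\|\mathcal D_-^n)=n\lambda\log\frac{1+\lambda}{1-\lambda}\le4n\lambda^2\le\frac12\log\frac1\zeta.
\]
By Lemma \ref{lem:test} with $E=\{w_1>0\}$, under one of the two distributions the error is at least $\sigma\lambda$ with probability at least $\sqrt\zeta/4>\zeta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lassolower}]
Take $k,p$ from Lemma \ref{lem:choice} with $G=\Gamma=8$, and let $\rho=p^\theta$. Then $\rho=\Omega(\min\{1,\Psi\})$ and $(k-1)\rho\le2$. Put $a=\frac{(k-1)\rho}{16(1-p)}\le\frac14$. Map each record $z\in\{\pm1\}^d\cup\{0\}$ independently to
\[
(x,y)=\begin{cases}p^{-1/(2q)}\,(z/2,\ 1),&z\ne0,\\(\sqrt a\,\varsigma,\ 0),&z=0,\end{cases}
\]
where $\varsigma$ is a fresh uniform vector in $\{\pm1\}^d$. If $z\sim P_{b,p}$, then $\|y\|_{L^{2q}}=1$ and $\|x_j\|_{L^{2q}}\le\frac12+\sqrt a\le1$, so \eqref{eq:lassomom} holds. The population risk satisfies
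\begin{equation}\label{eq:lassorisk}
\frac{\LD(w)}{\rho}-1=\frac{k-1}{16}\|w\|_2^2-\ip{\bar b}{w}+\frac1{4r}\sum_{i=1}^r\ip{b_i}{w}^2.
\end{equation}
Run the given algorithm on the mapped records, and replace its output by $0$ if it lies outside $Q_k$. This procedure is $(\epsilon,\delta)$-DP, because the map acts on each record separately. Let $b$ be given by Lemma \ref{lem:hard}, and define $w^\circ$ as in the previous proof.

At $w^\circ$, the right side of \eqref{eq:lassorisk} is at most $\frac1{16}-\frac12+\frac14=-\frac3{16}$. So every $w\in\W$ with $\Err(w)<\rho/16$ satisfies
\[
\frac{k-1}{16}\|w\|_2^2-\ip{\bar b}{w}<-\frac18.
\]
This gives $\ip{\bar b}{w}>1/8$. Since $\ip{\bar b}{w}\le1$ and $\|w\|_2\le1$, it also gives $k\|w\|_2^2\le15$, so $w\in Q_k$. By Lemma \ref{lem:hard}, the error is at least $\rho/16$ with probability greater than $1/20$.
\end{proof}

\end{document}
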